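# Simplicity, Objectivity, and Bisimulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Genin, and Lin justify Ockham's razor relative to a simplicity concept, and they recommend principles for choosing one. We ask how much choice remains. Call a simplicity concept *preferred* if it has open upward sets, refines the given question, and is as coarse as those conditions allow. A metrizable problem has no preferred concept, exactly one, or continuum many with pairwise non-isomorphic simplicity orders. The bisimulation quotient of the problem determines which case obtains, and all three occur for solvable binary questions. We also prove a complete class theorem. In a purely inductive problem with sequential inputs, a solution that always commits to an answer obeys Ockham's razors for some simplicity concept if and only if it is admissible with respect to convergence time.

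**Key words:** simplicity, Ockham's razor, objectivity, stratification, bisimulation, Baire category, admissibility.

## 1 Introduction

An argument for Ockham's razor tells a scientist what to believe only after something has told her what is simple. Kelly, Genin, and Lin (2014), henceforth KGL, define a *simplicity concept* to be a suitable stratification of the possible worlds. They argue that the razor gives the most direct route to the true stratum. Since a problem can have many simplicity concepts, they add that one should prefer a concept whose lower bounds are verifiable, which does not cut across the question, and which alters the question as little as possible. Two questions are then natural.

I. How many simplicity concepts survive those preferences?

II. Which methods count as Ockham by the lights of one simplicity concept or another?

As far as we know, neither has been asked in general. KGL give one example in which the concept is unique, and others in which a symmetry exchanges rival concepts. Later work develops the connection between the razor and directness of convergence (Kelly et al., 2016; Genin and Kelly, 2019). Baltag et al. (2016) refine solvable questions to *pseudo-stratifications*, which satisfy a one-sided version of KGL's homogeneity condition. Those results do not say when simplicity is determined by the problem, or how much freedom there is when it is not.

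We answer question (I) for every metrizable problem, under a reading of the preferences given in section 2.3. Every problem sorts its worlds into canonical *types*. A preferred concept exists exactly when the question "which type?" is solvable and has open upward sets. The concept is then unique exactly when Popper's falsifiability order has no cycle on the types. A single cycle yields continuum many preferred concepts with non-isomorphic orders, so the disagreement cannot be put down to symmetry.

We answer question (II) for purely inductive problems with sequential inputs, and for methods that always commit to an answer. The Ockham methods are exactly those whose convergence time cannot be improved in one world without loss in another. Each is the *only* such Ockham method for a suitable simplicity concept. If the question is binary, that concept is preferred.

Several of our tools come from modal logic. Types are the classes of topological bisimilarity (Aiello et al., 2003). Replacing a cycle with a chain is Segerberg's (1971) *bulldozing*, and KGL's treatment of the parity question is an instance of the same idea. Open maps onto ordered sets go back to McKinsey and Tarski (1944), and Bezhanishvili et al. (2015) map the rationals onto every countable rooted pre-order. But bulldozing is free to duplicate worlds, and those mapping theorems need not respect a partition given in advance. Here both the space and the partition are fixed. Lemma 3 supplies the construction that this requires.

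Section 2 fixes definitions, and section 3 introduces types. Section 4 treats concepts that need not have open upward sets. Section 5 answers question (I), section 6 presents examples, and section 7 answers question (II). Proofs are collected in section 9.

## 2 Problems and Simplicity Concepts

### 2.1 Empirical Problems

We follow KGL's terminology. A *problem* $\mathfrak P=(W,\mathcal I,\mathcal Q)$ consists of a non-empty set $W$ of worlds, a countable topological basis $\mathcal I$ of non-empty *information states*, and a *question* $\mathcal Q$, which is a countable partition of $W$ into *answers*. Topological terms refer to the topology generated by $\mathcal I$. Call $\mathfrak P$ *metrizable* iff that topology is. Sequences of discrete inputs and inexact measurements of real parameters give metrizable problems. So does the weak topology on statistical hypotheses (Genin and Kelly, 2017).

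Let $\mathcal S$ be any partition of $W$. Write $\phi_{\mathcal S}(w)$ for the cell containing $w$, and $\mathsf{rel}_{\mathcal S}(H)$ for the union of the cells that meet $H$. A union of cells is *$\mathcal S$-saturated*.

A *method* $\lambda$ assigns a non-empty union of answers to each information state. Let $\mathsf{Lock}(\lambda,w)$ be the set of states $E\ni w$ such that $\lambda(F)=\phi_{\mathcal Q}(w)$ for every state $F$ with $w\in F\subseteq E$. Then $\lambda$ is a *solution* iff $\mathsf{Lock}(\lambda,w)\neq\varnothing$ for each $w$. The following is known (see Baltag et al., 2016; Genin and Kelly, 2017, theorems 1.2 and 1.3).

**Proposition 1.** *A question is solvable iff each answer is a countable union of locally closed sets. In the metrizable case, that holds iff each answer is $F_\sigma$.*

When we call a partition solvable, we imply that it is countable.

### 2.2 Stratification

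Write $G\preceq H$ for $G\subseteq\mathsf{cl}(H)$. KGL identify that relation with Popper's comparison of falsifiability. A partition $\mathcal S$ is *homogeneous* iff the closure of each cell is saturated, and *$\sigma$-homogeneous* iff the closure of each saturated set is saturated. It has *open upward sets* iff, for each cell $C$, the following set is open:
$$C^\uparrow=\bigcup\{D\in\mathcal S: C\preceq D\}.$$

A *simplicity concept* for $\mathfrak P$ is a countable partition $\mathcal S$, whose cells are called *degrees*, such that:

(s1) each degree is locally closed;

(s2) $\mathcal S$ is homogeneous;

(s3) $A\cap C$ is open in $C$, for each answer $A$ and degree $C$.

The first two clauses below are essentially KGL's propositions 13 and 27, stated for arbitrary partitions. See also Waas et al. (2024).

**Proposition 2.** *Let $\mathcal S$ partition $W$.*

1. *$\mathcal S$ is $\sigma$-homogeneous iff $\mathsf{rel}_{\mathcal S}(U)$ is open for each open $U$.*
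2. *If $\mathcal S$ has open upward sets, then it is $\sigma$-homogeneous. If $\preceq$ is also anti-symmetric on $\mathcal S$, then each cell is locally closed.*
3. *If $\mathcal S$ has open upward sets, then so does every $\sigma$-homogeneous coarsening of $\mathcal S$.*

### 2.3 Preferred Concepts

Say that a simplicity concept is *faithful* iff it is $\sigma$-homogeneous and refines $\mathcal Q$. Say that it is *preferred* iff it is faithful, has open upward sets, and has no strictly coarser faithful concept.

The definition is meant to capture principles (s4)–(s8) of KGL's section 13. Principles (s4) and (s5) are $\sigma$-homogeneity and open upward sets. Principle (s6), upward simulation, follows from (s5): if $w\in\mathsf{cl}(A)$, then $\phi_{\mathcal S}(w)^\uparrow$ meets $A$.

Principle (s7) requires each non-empty intersection of a degree with an answer to be a degree or an answer. Refinement is stronger, since (s7) also allows whole answers to be merged. For a binary question that is not decidable, the two coincide, because merging the answers violates (s3). Principle (s8) asks informally for the least modification of the question, which we read as maximal coarseness.

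We set aside (s9), which concerns several nested questions, and (s10), which recommends a particular construction for scattered problems.

## 3 Empirical Types

A $\sigma$-homogeneous refinement of $\mathcal Q$ must distinguish the answers, their closures, the closures of the sets that result, and so on. There is a partition that makes only the distinctions so forced.

**Proposition 3.** *Among the $\sigma$-homogeneous partitions that refine $\mathcal Q$, there is one that all the others refine.*

Denote it by $\mathcal T$, and call its cells *types*. It need not be countable, and types need not be locally closed. Since every faithful concept refines $\mathcal T$, propositions 1 and 2 yield:

(†) If $\mathfrak P$ has a faithful concept, then $\mathcal T$ is solvable. If that concept has open upward sets, then so does $\mathcal T$.

Types do not depend on how the problem is presented.

**Proposition 4.** *Let $\mathfrak P'=(W',\mathcal I',\mathcal Q')$ be a problem, and let $h:W'\to W$ be continuous and open. Suppose that the answers to $\mathcal Q'$ are the non-empty pre-images of the answers to $\mathcal Q$. Then the types of $\mathfrak P'$ are the non-empty pre-images of the types of $\mathfrak P$.*

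In particular, symmetries of a problem permute its types, and new information merely restricts them.

A *cluster* is a maximal set of types with the same closure. It is *proper* iff it has at least two members. Say that $\mathcal T$ *has a cycle* iff there is a proper cluster, that is, iff $\preceq$ fails to be anti-symmetric on $\mathcal T$. Distinct types in a cluster entail distinct answers. Otherwise they could be merged without changing $\mathsf{rel}_{\mathcal T}(U)$ for any open $U$.

## 4 Faithful Concepts

We begin without the requirement of open upward sets. A method has a *cycle of opinion* iff, along some sequence of increasingly strong information states, each output contradicts its predecessor and the last of three or more outputs entails the first.

**Proposition 5.** *Let $\mathfrak P$ be metrizable. Then $\mathfrak P$ has a faithful concept iff $\mathcal T$ is solvable. Moreover, the following are equivalent:*

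1. *some faithful concept is refined by all the others;*
2. *$\mathcal T$ is a simplicity concept;*
3. *$\mathcal T$ is countable and has a solution with no cycles of opinion.*

So avoidance of cycles, which KGL use to justify the razor after a concept has been chosen, also determines whether there is a canonical concept to choose.

## 5 None, One, or Continuum Many

Here is the answer to question (I).

**Proposition 6.** *Let $\mathfrak P$ be metrizable.*

1. *If $\mathcal T$ is unsolvable or lacks open upward sets, then $\mathfrak P$ has no preferred concept.*
2. *If $\mathcal T$ is solvable, has open upward sets, and has no cycle, then $\mathcal T$ is the unique preferred concept.*
3. *If $\mathcal T$ is solvable, has open upward sets, and has a cycle, then $\mathfrak P$ has exactly $2^{\aleph_0}$ preferred concepts. Their simplicity orders fall into $2^{\aleph_0}$ isomorphism classes.*

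*Clauses 1 and 2 hold without metrizability.*

The third clause rests on a more exact statement. An *unwinding* of a proper cluster $\mathcal K$ is a countable linear order $L$, with least element $0$, together with a labeling $c:L\to\mathcal K$ such that:

(u1) for each $s\in L$ and $D\in\mathcal K$, there exists $t>s$ with $c(t)=D$;

(u2) if $s<t$, then $c$ is not constant on $[s,t]$.

For example, $L$ may be $\mathbb N$, with consecutive labels distinct and each label used infinitely often. Or $L$ may be the non-negative rationals, with each label used densely. Every such pattern is realized by a preferred concept.

**Proposition 7.** *Let $\mathfrak P$ be metrizable, and let $\mathcal T$ be solvable with open upward sets. For each proper cluster $\mathcal K$, choose an unwinding $(L,c)$ and a world $w_{\mathcal K}\in c(0)$. Then there is a preferred concept in which:*

1. *each type outside the proper clusters is a degree;*
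2. *each $\bigcup\mathcal K$ is divided into degrees $C_t\subseteq c(t)$, for $t\in L$, where $w_{\mathcal K}\in C_0$, and $C_s\preceq C_t$ iff $s\le t$;*
3. *degrees from different clusters are ordered as their types are.*

Thus, when there is a cycle, every countable linear order embeds in a preferred simplicity order. One can also say which comparisons are open to dispute.

**Proposition 8.** *Let $\mathfrak P$ be metrizable, with at least one preferred concept. Let $w,v$ be of distinct types. Then some preferred concept makes $w$ strictly simpler than $v$ iff $\phi_{\mathcal T}(w)\preceq\phi_{\mathcal T}(v)$. Hence, two preferred concepts rank $w,v$ oppositely iff their types belong to the same cluster.*

Whether such disputes can arise at all depends on a completeness property of the information space.

**Proposition 9.** *Let $(W,\mathcal I)$ be metrizable. The following are equivalent:*

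1. *some question has more than one preferred concept;*
2. *some binary question has continuum many;*
3. *$W$ has a closed subspace homeomorphic to the rationals.*

In particular, no question over a completely metrizable information space has two preferred concepts.

## 6 Examples

### 6.1 One

Uniqueness holds in several familiar settings.

**Proposition 10.** *Problem $\mathfrak P$ has exactly one preferred concept in each of the following cases:*

1. *$\mathcal Q$ is itself a simplicity concept with open upward sets;*
2. *$W\subseteq\mathbb R^n$ has the Euclidean topology, and $\mathcal Q$ consists of finitely many semi-algebraic sets;*
3. *$\mathcal Q=\{H,W\setminus H\}$, where $H$ is closed.*

The first case covers KGL's counting and polynomial degree problems. The second covers selection among finitely many models defined by polynomial equations and inequalities. The third covers every test of a refutable hypothesis. Its proof uses the Rieger–Nishimura ladder of intuitionistic logic (Nishimura, 1960).

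### 6.2 None

Refutability cannot be weakened to conditional refutability, which is local closure.

**Proposition 11.** *There is a locally closed $H\subseteq W=\{0,1,2\}^{\mathbb N}$ such that the solvable question $\{H,W\setminus H\}$ has uncountably many types. Hence, no simplicity concept for it satisfies both (s4) and (s7).*

The contrast parallels the one between free Heyting algebras on one generator and on two (Bellissima, 1986).

### 6.3 Continuum Many

Suppose that a solvable, metrizable problem has at least two answers, all of them dense. Then $A^\uparrow=W$ for each answer $A$. So $\mathcal T=\mathcal Q$, and the third clause of proposition 6 applies.

For example, ask whether a polynomial law on $[a,b]$ has even degree, with information given by the uniform norm. Each exact degree is locally closed, since finite-dimensional subspaces are closed. Both answers are dense, since one can add a small term of any higher degree. Or ask whether the number of distinct effects in an input sequence is even, given that it is finite. Each exact count is locally closed, and every finite sequence can be continued to either parity. In both problems, *every* world belongs to the simplest degree of some preferred concept.

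### 6.4 Data Streams

KGL observe that the parity question over $\mathbb N$, with lower bounds as information, has a unique simplicity concept. Yet its two answers are types that form a cycle. So the third clause of proposition 6 does require a hypothesis such as metrizability. The uniqueness disappears, however, once a world records when its information arrives.

Let $\mathfrak P$ be any problem with a $T_0$ topology. A *stream* for $w$ is an infinite sequence that lists exactly the information states containing $w$, with repetitions allowed. Let $\widehat{\mathfrak P}$ be the problem whose worlds are the streams, whose information states specify initial segments, and whose question asks which answer to $\mathcal Q$ holds in the underlying world.

**Proposition 12.** *Suppose that $\mathfrak P$ is $T_0$ and has a preferred concept. Then $\widehat{\mathfrak P}$ has exactly one preferred concept if $\mathcal T$ has no cycle, and continuum many otherwise.*

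## 7 Ockham Methods

Rival concepts might still agree in their advice. We now determine how far they do, in the setting where the problem of induction is most severe.

Say that $\mathfrak P$ is *sequential* iff $W$ is a set of infinite sequences from a countable set of inputs, and the information states are the non-empty sets $[e]=\{w\in W: w\text{ extends }e\}$, for finite $e$. Say that $\mathfrak P$ is *purely inductive* iff no information state entails an answer.

Let $\mathcal S$ be a simplicity concept. Let $\mu$ be a solution to the question $\mathcal S$ such that each degree in $\mu(E)$ meets $E$. KGL's two razors require the following, at every $E$.

*Vertical:* if degree $C$ meets $E$ and $C\preceq\mu(E)$, then $C\subseteq\mu(E)$.

*Horizontal:* if degree $C$ meets $E$, then $D\preceq C$ for some degree $D\subseteq\mu(E)$.

Method $\mu$ responds to the original question with $\mu_{\mathcal Q}(E)=\mathsf{rel}_{\mathcal Q}(\mu(E)\cap E)$. Say that $\lambda$ is *Ockham for $\mathcal S$* iff $\lambda=\mu_{\mathcal Q}$ for some such $\mu$ that satisfies both razors. Say that $\lambda$ is *decisive* iff each of its outputs is a single answer.

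A solution $\lambda$ is *data-minimal* iff there is no method $\lambda'$ such that $\mathsf{Lock}(\lambda,w)\subseteq\mathsf{Lock}(\lambda',w)$ for all $w$, with proper inclusion for some $w$. That is admissibility with respect to convergence time, and it makes no mention of simplicity. The equivalence of the first two conditions below is known (Schulte, 1999; see also Kelly, 1996).

**Proposition 13.** *Let $\lambda$ solve a sequential, purely inductive problem. The following are equivalent:*

1. *$\lambda$ is data-minimal;*
2. *each information state belongs to $\mathsf{Lock}(\lambda,w)$ for some $w$;*
3. *$\lambda$ is decisive and Ockham for some simplicity concept.*

*When they hold, there is a simplicity concept with open upward sets and order type $\omega$ for which $\lambda$ is the only decisive Ockham method. If $\mathcal Q$ is binary, that concept can be taken to be preferred.*

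The concept in question grades each world by the number of mind changes (Putnam, 1965) that $\lambda$ performs there. Condition 2 forbids only a conjecture that the method is certain to withdraw. Any decisive solution that clears that bar can therefore present itself as the unique decisive follower of Ockham's razor. The situation resembles Wald's (1950) complete class theorems, with simplicity concepts in the role of prior probabilities.

## 8 Conclusion and Projects

The types of a metrizable problem determine how objective its simplicity is. When they form a simplicity concept with open upward sets, that concept is the only preferred one. It is invariant under symmetries and stable under new information. When preferred concepts exist and the types have a cycle, every unwinding of the cycle is as good as every other by the standards considered here. For sequential, purely inductive, binary questions, the preferred concepts together exclude no decisive solution that admissibility does not already exclude.

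Two projects remain. One is to count concepts when whole answers may be merged, which requires a way to weigh merging against splitting under (s8). The other is to extend proposition 13 to methods that suspend judgment, and to information states that overlap without being nested.

## 9 Proofs

*Proof of proposition 2.* For (1), suppose that $\mathcal S$ is $\sigma$-homogeneous and $U$ is open. Let $H=W\setminus\mathsf{rel}_{\mathcal S}(U)$. Then $\mathsf{cl}(H)$ is saturated and misses $U$, so it misses $\mathsf{rel}_{\mathcal S}(U)$. Hence $H$ is closed. Conversely, let $H$ be saturated and let $U=W\setminus\mathsf{cl}(H)$. Then $\mathsf{rel}_{\mathcal S}(U)$ is open and misses $H$, so it equals $U$.

For (2), if $C$ meets an open set $U$ and $C\preceq D$, then $D$ meets $U$. So $\mathsf{rel}_{\mathcal S}(U)$ is the union of the open sets $C^\uparrow$ such that $C$ meets $U$. Apply (1). Given anti-symmetry, $C=\mathsf{cl}(C)\cap C^\uparrow$.

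For (3), let $\mathcal S'$ be the coarsening, let $D\in\mathcal S'$, and choose $C\in\mathcal S$ with $C\subseteq D$. Let $D'\in\mathcal S'$. If $D\preceq D'$, then the open set $C^\uparrow$ meets $D'$. Conversely, if $C^\uparrow$ meets $D'$, then $C\subseteq\mathsf{cl}(D')$, so $D\preceq D'$ by homogeneity. Thus $D^\uparrow=\mathsf{rel}_{\mathcal S'}(C^\uparrow)$, which is open by (1). ∎

*Proof of proposition 3.* The partition into singletons is $\sigma$-homogeneous and refines $\mathcal Q$. Let $\mathcal T$ be the finest common coarsening of all partitions with those two properties. It refines $\mathcal Q$. For open $U$, the set $\mathsf{rel}_{\mathcal T}(U)$ is the union of the sets $\mathsf{rel}_{\mathcal S_1}(\cdots\mathsf{rel}_{\mathcal S_n}(U)\cdots)$, over finite sequences of such partitions. Each of those sets is open. Apply proposition 2.1. ∎

*Proof of proposition 4.* Let $\mathcal T'$ be the type partition of $\mathfrak P'$. The pull-back of $\mathcal T$ refines $\mathcal Q'$, and it saturates an open set $U$ to the open set $h^{-1}(\mathsf{rel}_{\mathcal T}(h(U)))$. So it refines $\mathcal T'$.

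The fibers of $h$ also form a $\sigma$-homogeneous refinement of $\mathcal Q'$, so each cell of $\mathcal T'$ is a union of fibers. The images of those cells, together with the singletons outside $h(W')$, therefore form a partition $\mathcal S$ of $W$ that refines $\mathcal Q$. For open $U\subseteq W$, the set
$$\mathsf{rel}_{\mathcal S}(U)=U\cup h(\mathsf{rel}_{\mathcal T'}(h^{-1}(U)))$$
is open. So $\mathcal S$ refines $\mathcal T$, and $\mathcal T'$ refines the pull-back of $\mathcal T$. ∎

**Lemma 1.** *In a separable metric space, suppose that $F$ is closed and $F\subseteq\mathsf{cl}(B)$. Then there exists $R\subseteq B$ such that $\mathsf{cl}(R)=R\cup F$.*

*Proof of lemma 1.* If $F$ is empty, let $R$ be empty. Otherwise, let $x_0,x_1,\ldots$ list a countable dense subset of $F$, with each member repeated infinitely often. Choose $b_k\in B$ within $2^{-k}$ of $x_k$, and let $R=\{b_k:k\in\mathbb N\}$. Then $F\subseteq\mathsf{cl}(R)$, and every accumulation point of $R$ is at distance zero from $F$. ∎

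*Proof of proposition 5.* Solvability of $\mathcal T$ is necessary by (†). Suppose that $\mathcal T$ is solvable. Since $W$ embeds in the Hilbert cube, we may fix a totally bounded metric.

Let $D$ be a type that is not locally closed. Then $D$ meets $\mathsf{cl}(\mathsf{cl}(D)\setminus D)$, which is $\mathcal T$-saturated. Hence:
$$D\subseteq\mathsf{cl}(\mathsf{cl}(D)\setminus D).\tag{1}$$
It follows that $D\setminus F$ is dense in $D$ whenever $F\subseteq D$ is closed in $W$. For if $U$ is open and $\varnothing\ne U\cap D\subseteq F$, then $U\cap\mathsf{cl}(D)\subseteq F\subseteq D$, contrary to (1).

For each such $D$, write $D=\bigcup_k K_k$ with each $K_k$ closed. Choose positive numbers $\epsilon(D,k)$ so that, for each $\epsilon>0$, only finitely many pairs have $\epsilon(D,k)\geq\epsilon$. Define closed sets $F_k\subseteq D$, starting from $F_{-1}=\varnothing$. By lemma 1, choose $R_k\subseteq D\setminus F_{k-1}$ with closure $R_k\cup F_{k-1}$. Choose a finite set $N_k\subseteq D\setminus F_{k-1}$ that comes within $\epsilon(D,k)$ of every point of $D$. Let:
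$$F_k=F_{k-1}\cup K_k\cup R_k\cup N_k;\qquad C_{D,k}=F_k\setminus F_{k-1}.$$
Then $C_{D,k}$ is non-empty and locally closed, with closure $F_k$. Let $\mathcal S$ consist of the sets $C_{D,k}$ and the locally closed types. It is countable and homogeneous, and it refines $\mathcal Q$. So it is a simplicity concept.

For $\sigma$-homogeneity, let $H$ be $\mathcal S$-saturated, let $w\in\mathsf{cl}(H)$, and let $v\in\phi_{\mathcal S}(w)$. If $w$ is in the closure of a single degree in $H$, then so is $v$. Otherwise, fix $\epsilon>0$. Obtain $H'$ by deleting from $H$ the finitely many $C_{D,k}$ with $\epsilon(D,k)\ge\epsilon$. Then $w\in\mathsf{cl}(H')$. The set $\mathsf{cl}(\mathsf{rel}_{\mathcal T}(H'))$ is $\mathcal T$-saturated and contains $w$, so it contains $v$. Every point of $\mathsf{rel}_{\mathcal T}(H')$ is within $\epsilon$ of $H'$, so the distance from $v$ to $H$ is at most $\epsilon$. Since $\epsilon$ was arbitrary, $v\in\mathsf{cl}(H)$. Thus $\mathcal S$ is faithful.

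Now consider the three conditions. By enlarging $K_0$, the construction puts any two given worlds of the same type into one degree. So a faithful concept refined by all the others must be $\mathcal T$. Hence the first condition implies the second, and the converse follows from proposition 3. The second implies the third, because every stratification has a solution without cycles of opinion (KGL, propositions 31 and 38).

Finally, suppose that $\lambda$ solves $\mathcal T$ and that type $D$ is not locally closed. Choose $w\in D$ and $E_0\in\mathsf{Lock}(\lambda,w)$. By (1), $E_0$ contains some $v\in\mathsf{cl}(D)\setminus D$. Choose $E_1\subseteq E_0$ in $\mathsf{Lock}(\lambda,v)$. Then $E_1$ contains some $u\in D$. Choose $E_2\subseteq E_1$ in $\mathsf{Lock}(\lambda,u)$. The outputs $D,\phi_{\mathcal T}(v),D$ form a cycle of opinion. So the third condition implies the second. ∎

**Lemma 2.** *If $G$ is locally closed, $\varnothing\ne A\preceq B\preceq C$, and $A\cup C\subseteq G$, then $B$ meets $G$.*

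*Proof of lemma 2.* Write $G=U\cap\mathsf{cl}(G)$, with $U$ open. Since $A\subseteq U\cap\mathsf{cl}(B)$, the set $B$ meets $U$. Also $B\subseteq\mathsf{cl}(C)\subseteq\mathsf{cl}(G)$. ∎

**Lemma 3.** *Let $X$ be separable and metrizable, and let $Y$ be open in $X$. Let $\mathcal K$ be a countable partition of $Y$ into at least two sets, each dense and $F_\sigma$ in $X$. Let $L$ be a countable linear order with least element $0$, let $c:L\to\mathcal K$ satisfy (u1), and let $w\in c(0)$. Then $Y$ has a partition into non-empty sets $C_t\subseteq c(t)$, for $t\in L$, such that $w\in C_0$, each $\bigcup_{s\ge t}C_s$ is open, and:*
$$\mathsf{cl}(C_t)=(X\setminus Y)\cup\bigcup_{s\le t}C_s.$$

*Proof of lemma 3.* Since $L$ may be dense, the sets cannot be built from the bottom up. Instead, we settle the level of more and more points, while keeping a lower bound on the level of the rest.

Adjoin a new least element $\bot$ to $L$. Given $Z\subseteq X$ and $g:X\to L\cup\{\bot\}$, write:
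$$Z_s=\{x\in Z:g(x)\le s\};\qquad O_s=\mathsf{int}\{x\in X:g(x)\le s\}.$$
Call $(Z,g)$ a *draft* iff $Z$ is closed and nowhere dense, $X\setminus Y\subseteq Z$, the range of $g$ is finite, and:

(d1) $g^{-1}(J)$ is open, for each upward-closed $J\subseteq L\cup\{\bot\}$;

(d2) $g=\bot$ on $X\setminus Y$, and each $x\in Z\cap Y$ has $g(x)\in L$ and $x\in c(g(x))$;

(d3) $x\in\mathsf{cl}(O_{g(x)})$, for each $x\in Z$.

By (d1) and (d3), each $Z_s$ is a closed subset of $\mathsf{cl}(O_s)$. Condition (d3) leaves room to insert new levels near the settled points.

*Claim.* Let $(Z,g)$ be a draft and let $t\in L$. Let $D\subseteq(c(t)\cap O_t)\setminus Z$ be such that $Z'=Z\cup D$ is closed. Then there is a draft $(Z',g')$ such that $g'\ge g$, with $g'=g$ on $Z$ and $g'=t$ on $D$.

First, $Z'$ is nowhere dense. Otherwise it would include a non-empty open set that misses $Z$ and so lies within $c(t)$. That is impossible, because another member of $\mathcal K$ is dense.

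It follows that $Z_s\subseteq\mathsf{cl}(O_s\setminus Z')$. For each $s$ in the range of $g$, use lemma 1 to choose $R_s\subseteq O_s\setminus Z'$ with closure $R_s\cup Z_s$. Let $R$ be the union of those finitely many sets. Then $D$ and $R$ are disjoint and relatively closed in the open, metrizable subspace $X\setminus Z$. Choose disjoint open sets $V\supseteq D$ and $V'\supseteq R$ within $X\setminus Z$. Intersecting with $O_t$, we may assume that $V\subseteq O_t$. Let $g'=t$ on $V$, and let $g'=g$ elsewhere.

Since $V\subseteq O_t$, we have $g'\ge g$. For upward-closed $J$, the set $g'^{-1}(J)$ is $g^{-1}(J)\cup V$ if $t\in J$, and is $g^{-1}(J)$ otherwise. That gives (d1), and (d2) is immediate. For (d3), each $x\in D$ lies in the open set $V$, on which $g'=t$. Each $x\in Z$ with $g(x)=s$ lies in the closure of $R_s$, and $R_s$ is included in the open set $V'\cap O_s$, on which $g'\le s$. That proves the claim.

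Start with the draft in which $Z=X\setminus Y$ and $g$ is constantly $\bot$. Apply the claim with $D=\{w\}$ and $t=0$. Write each member of $\mathcal K$ as a countable union of closed pieces. Continue by applying the claim in steps of two kinds.

*Covering a closed piece $K$ of $A\in\mathcal K$.* By (u1), choose $t$ above the range of $g$ with $c(t)=A$. Then $O_t=X$. Use $D=K\setminus Z$.

*Approaching with $t\in L$.* Since $c(t)$ is dense and $Z$ is closed and nowhere dense, the set $(c(t)\cap O_t)\setminus Z$ is dense in $O_t$. So its closure includes $Z_t$. By lemma 1, it has a subset $D$ with closure $D\cup Z_t$. Use that $D$.

Arrange the steps in a sequence that covers each piece and approaches with each $t$ infinitely often. Let $(Z^n,g^n)$ be the resulting drafts. Every $x$ eventually belongs to $Z^n$, after which $g^n(x)$ is constant. Let $f(x)$ be that final value, which is also $\max_n g^n(x)$. Let $C_t=f^{-1}(t)$. By (d2), $f^{-1}(\bot)=X\setminus Y$ and $C_t\subseteq c(t)$. Also $w\in C_0$.

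For upward-closed $J$, the set $f^{-1}(J)=\bigcup_n(g^n)^{-1}(J)$ is open. So $\{x:f(x)\ge t\}$ is open and $\{x:f(x)\le t\}$ is closed. If $f(x)\le t$, then an approaching step with $t$ occurs after $x$ has entered $Z^n$, and that step puts $x$ in $\mathsf{cl}(C_t)$. Hence $\mathsf{cl}(C_t)=\{x:f(x)\le t\}$. That set contains $w$, so $C_t$ is non-empty. ∎

We prove proposition 7 before proposition 6, which depends on it.

*Proof of proposition 7.* Let $\mathcal K$ be a proper cluster and let $D\in\mathcal K$. Put $X=\mathsf{cl}(D)$ and $Y=\bigcup\mathcal K$. Then $Y=X\cap D^\uparrow$ is open in $X$. The members of $\mathcal K$ are dense in $X$, and they are $F_\sigma$ by proposition 1. Apply lemma 3 to divide $Y$ into sets $C_t$. Do so for every proper cluster, keep the remaining types, and call the resulting partition $\mathcal S$. It is countable, refines $\mathcal T$, and satisfies clauses 1 and 2.

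Outside its own cluster, the closure of each cell agrees with the closure of its type. That gives clause 3. Clauses 2 and 3 imply that $\preceq$ is anti-symmetric on $\mathcal S$. A type that was kept has the same upward set as in $\mathcal T$. The upward set of $C_t$ is
$$D^\uparrow\setminus\Big(X\setminus\bigcup_{s\ge t}C_s\Big),$$
where $D^\uparrow$ is computed in $\mathcal T$. The subtracted set is closed in $X$, and hence in $W$. So $\mathcal S$ has open upward sets, and it is faithful by proposition 2.2.

Suppose that a strictly coarser faithful concept exists. It refines $\mathcal T$, so one of its degrees $G$ includes cells $C_s,C_t$ from the same type, with $s<t$. By (u2), there exists $u$ between them with $c(u)\neq c(s)$. By lemma 2, $G$ meets $C_u$. But $G\subseteq c(s)$, which misses $C_u$. Contradiction. So $\mathcal S$ is preferred. ∎

*Proof of proposition 6.* Clause 1 follows from (†). Under the hypotheses of clause 2, $\mathcal T$ is faithful by proposition 2.2. Every other faithful concept strictly refines it, so it is the only preferred concept.

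For clause 3, there are at most $2^{\aleph_0}$ locally closed sets, and hence at most $2^{\aleph_0}$ simplicity concepts. For the lower bound, fix a proper cluster $\mathcal K$, and choose any unwindings of the others. Let $\eta$ be the order type of the rationals. For each infinite set $N=\{k_0<k_1<\cdots\}$ of integers greater than $1$, let:
$$L_N=\{0\}+(\eta+k_0+\eta+k_1+\cdots)+\{q\}+\eta,$$
where $k_i$ stands for a chain of that length. Label each copy of $\eta$ so that every member of $\mathcal K$ occurs densely. Alternate two labels along each finite chain, and label $0$ and $q$ arbitrarily. The last copy of $\eta$ gives (u1). A non-trivial interval either lies in one finite chain or includes a non-trivial interval of some copy of $\eta$, which gives (u2). Let $\mathcal S_N$ be a preferred concept supplied by proposition 7.

A degree between $C_0$ and $C_q$ must come from $\mathcal K$. So the interval $[C_0,C_q]$ in $\mathcal S_N$ is isomorphic to $[0,q]$ in $L_N$. That interval determines $N$, as the set of sizes greater than $1$ of its maximal finite convex subsets. A countable order has only countably many closed intervals. Hence each isomorphism class contains $\mathcal S_N$ for only countably many $N$, and there are $2^{\aleph_0}$ classes. ∎

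*Proof of proposition 8.* If $\mathcal S$ is faithful and $\phi_{\mathcal S}(w)\preceq\phi_{\mathcal S}(v)$, then $w\in\mathsf{cl}(\phi_{\mathcal T}(v))$. So $\phi_{\mathcal T}(w)\preceq\phi_{\mathcal T}(v)$. For the converse, proposition 7 applies, by (†). If the types lie in different clusters, use its third clause. If both lie in $\mathcal K$, choose an unwinding with $c(0)=\phi_{\mathcal T}(w)$, and let $w_{\mathcal K}=w$. Then $w\in C_0$, whereas $v\in C_t$ for some $t>0$. ∎

**Lemma 4.** *Let $X$ be the common closure of the types in a proper cluster, and let $\mathcal S$ be faithful. Then $X$ is a union of degrees of $\mathcal S$, each nowhere dense in $X$.*

*Proof of lemma 4.* The set $X$ is $\mathcal T$-saturated, and therefore $\mathcal S$-saturated. A degree in $X$ lies within one type, so it misses some member of the cluster. Hence it has empty interior in $X$. A locally closed set with empty interior is nowhere dense. ∎

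*Proof of proposition 9.* Clearly (2) implies (1). Given (1), proposition 6 provides a proper cluster. By lemma 4, $W$ has a non-empty closed subspace that is meager in itself. By a theorem of Hurewicz (1928), a separable metrizable space with such a subspace has a closed copy of the rationals. So (3) holds.

Assume (3). The rationals are homeomorphic to their square, so they contain a closed, nowhere dense copy of themselves. Hence $W$ has a closed, nowhere dense copy $F$ of the rationals. Divide $F$ into two dense subsets $A,B$, and let $\mathcal Q=\{A,W\setminus A\}$. The partition $\{A,B,W\setminus F\}$ has open upward sets, namely $W$, $W$, and $W\setminus F$. So it refines $\mathcal T$. Since $A$ and $F=\mathsf{cl}(A)$ are $\mathcal T$-saturated, it equals $\mathcal T$. Its cells are $F_\sigma$, and $\{A,B\}$ is a proper cluster. Apply proposition 6.3. ∎

*Proof of proposition 10.* In case 1, $\mathcal Q$ is faithful and is refined by every faithful concept. In the other cases we exhibit a faithful concept with open upward sets, and show that $\mathcal T$ has no cycle. Then (†) and proposition 6.2 apply.

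In case 2, $\mathbb R^n$ has a finite partition into locally closed cells such that each answer, and the closure of each cell, is a union of cells (van den Dries, 1998, chapter 4, proposition 1.13). The cells in $W$ form a finite simplicity concept that refines $\mathcal Q$. It has open upward sets, since $W\setminus C^\uparrow$ is the finite union of the sets $\mathsf{cl}(D)$ with $C\not\preceq D$. A non-empty space is not a finite union of nowhere dense sets, so lemma 4 excludes cycles.

In case 3, define closed sets $R_k$ and their differences $G_k$ by:
$$R_0=W;\quad R_1=H;\quad G_k=R_k\setminus R_{k+1};\quad R_{k+2}=R_{k+1}\cap\mathsf{cl}(G_k).$$
Let $G_\infty=\bigcap_kR_k$. The non-empty sets among the $G_k$ and $G_\infty$ form a refinement of $\mathcal Q$ with locally closed cells. We have $\mathsf{cl}(G_k)=G_k\cup R_{k+2}$, and $G_\infty$ is closed. So the upward sets of the non-empty cells are $G_0^\uparrow=G_0$, $G_\infty^\uparrow=W$, and $G_k^\uparrow=W\setminus\mathsf{cl}(G_{k-1})$ for $1\le k<\infty$. All are open.

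Let $X$ be any non-empty union of these cells. Either $X=G_\infty$, or there is a least finite $k$ such that $G_k$ meets $X$, in which case $G_k=X\setminus R_{k+1}$. Either way, some cell is open in $X$. So lemma 4 again excludes cycles. ∎

*Proof of proposition 11.* Define functions $\ell_n:W\to\{0,\ldots,n\}$ by recursion. Let $\ell_0$ and $\ell_1$ be constantly $0$ and $1$. For $n\ge2$, let:
$$\ell_n(0^\infty)=n;\qquad \ell_n(0^i\,a\,x)=\ell_{\,i\bmod(n-1)}(x),\quad\text{for }a\in\{1,2\}.$$
For $n\geq 2$, the values of $\ell_n$ away from $0^\infty$ are exactly $0,\ldots,n-2$, and each occurs arbitrarily near $0^\infty$. By induction on $n$, the set $\ell_n^{-1}(0)$ is open, and:
$$\mathsf{cl}(\ell_n^{-1}(k))=\{x:\ell_n(x)=k\text{ or }\ell_n(x)\ge k+2\}.\tag{2}$$

Let $K=\{0,1\}^{\mathbb N}$. Let $e_3,e_4,\ldots$ list the finite binary sequences without repetition. The clopen sets $[e_n2]$ partition $W\setminus K$. Define:
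$$m_n=e_n\,2\,0^\infty;\qquad F=K\cup\{m_n:n\ge3\};$$
$$G_k=\{e_n\,2\,x: n\geq 3,\ x\ne0^\infty,\ \ell_n(x)=k\}.$$
Then $F$ is closed, $G_0$ is open, and the $G_k$ partition $W\setminus F$. Let $H=W\setminus(F\cup G_0)$. It is locally closed, and $\{H,W\setminus H\}$ is solvable by proposition 1.

We have $m_n\in\mathsf{cl}(G_k)$ iff $k\le n-2$. Each point of $K$ is a limit of points $m_n$ with $n\to\infty$, so $K\subseteq\mathsf{cl}(G_k)$ for every $k$. In particular, $F\subseteq\mathsf{cl}(G_1)\subseteq\mathsf{cl}(H)$. Therefore $G_0=W\setminus\mathsf{cl}(H)$ and $F=\mathsf{cl}(H)\setminus H$ are $\mathcal T$-saturated. By (2):
$$G_{k+1}=W\setminus(F\cup G_0\cup\cdots\cup G_k\cup\mathsf{cl}(G_k)).$$
So each $G_k$ is saturated. Hence so is each singleton
$$\{m_n\}=(F\cap\mathsf{cl}(G_{n-2}))\setminus\mathsf{cl}(G_{n-1}).$$
For $x\in K$, let $M$ be the set of all $m_n$ such that $x$ extends $e_n$. Then $M$ is saturated, and so is $\mathsf{cl}(M)\setminus M=\{x\}$. Thus each point of $K$ is a type by itself.

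By (†), there is no faithful concept. Since $H$ is not clopen, a simplicity concept satisfying (s4) and (s7) would be faithful, as noted in section 2.3. ∎

*Proof of proposition 12.* By the $T_0$ property, each stream is a stream for just one world. Let $h$ map the stream to that world. The map is onto. It is continuous, since $h^{-1}(E)$ is the set of streams in which $E$ occurs. It is open, since the streams that begin with $E_0,\ldots,E_n$ have image $E_0\cap\cdots\cap E_n$.

By proposition 4, the types of $\widehat{\mathfrak P}$ are the sets $h^{-1}(D)$, for $D\in\mathcal T$. Since $h$ is continuous and open, $\mathsf{cl}(h^{-1}(D))=h^{-1}(\mathsf{cl}(D))$. So the two type partitions have isomorphic pre-orders. By (†), $\mathcal T$ is solvable with open upward sets, and both properties pass to the pre-images. Since $\widehat{\mathfrak P}$ is metrizable, proposition 6 applies. ∎

*Proof of proposition 13.* Call a state *locking* iff it belongs to $\mathsf{Lock}(\lambda,w)$ for some $w$.

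Assume (2). If $\mathsf{Lock}(\lambda,w)\subseteq\mathsf{Lock}(\lambda',w)$ for all $w$, then $\lambda'$ agrees with $\lambda$ on every locking state, so $\lambda'=\lambda$. Thus (1) holds.

Suppose that (2) fails at $E$. The states that include a given state form a finite chain. Since $E$ includes a locking state, there are states $F\subsetneq F'\subseteq E$, with no state strictly between, such that $F$ is locking and $F'$ is not. Let $\lambda'$ agree with $\lambda$, except that $\lambda'(F')=\lambda(F)$. No lock is lost, because the states containing $w$ within a member of $\mathsf{Lock}(\lambda,w)$ are all locking. And if $F\in\mathsf{Lock}(\lambda,w)$, then $F'\in\mathsf{Lock}(\lambda',w)\setminus\mathsf{Lock}(\lambda,w)$. So (1) fails.

Assume (3), as witnessed by $\mathcal S$ and $\mu$. Given $E$, choose $w\in\mu(E)\cap E$. Let $F$ be a state with $w\in F\subseteq E$. By the horizontal razor at $F$, some degree $D\subseteq\mu(F)$ satisfies $D\preceq\phi_{\mathcal S}(w)$. That degree meets $F$, and hence $E$. So $D\subseteq\mu(E)$, by the vertical razor at $E$. The non-empty set $D\cap F$ is therefore included in both $\lambda(E)$ and $\lambda(F)$. By decisiveness, $\lambda(F)=\lambda(E)=\phi_{\mathcal Q}(w)$. Thus $E\in\mathsf{Lock}(\lambda,w)$, and (2) holds.

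Finally, assume (2). Then $\lambda$ is decisive. Let $m(e)$ count the changes in the output of $\lambda$ along the initial segments of $e$. Let $m(w)$ be the total along $w$, which is finite because $\lambda$ is a solution. Let $C_k=\{w:m(w)=k\}$. Each $w\in[e]$ has $m(w)\ge m(e)$, with equality iff $[e]\in\mathsf{Lock}(\lambda,w)$. So, by the assumption, for each state $[e]$:
$$\varnothing\neq C_{m(e)}\cap[e]\subseteq\lambda([e]).\tag{$*$}$$

Let $w\in C_k$, and let $e$ be any initial segment of $w$ long enough that $m(e)=k$. Since the problem is purely inductive, $[e]\not\subseteq\lambda([e])$. So some world in $[e]$ has more than $k$ changes, and one of its initial segments $e'$ extends $e$ with $m(e')=k+1$. By ($*$) applied to $e'$, the state $[e]$ meets $C_{k+1}$. Hence $C_k\preceq C_{k+1}$.

By ($*$) for the empty sequence, $C_0$ is non-empty, and therefore so is every $C_k$. The sets $\{w:m(w)\ge k\}$ are open. It follows that $C_j\preceq C_k$ iff $j\le k$, and that $\mathcal S=\{C_k:k\in\mathbb N\}$ has open upward sets. Conditions (s1) and (s2) follow from proposition 2.2, and (s3) follows from ($*$).

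Let $\mu([e])=C_{m(e)}$, which is the least degree that meets $[e]$. Then $\mu$ solves $\mathcal S$ and satisfies both razors, and $\mu_{\mathcal Q}=\lambda$ by ($*$). So (3) holds. Any $\mu'$ that satisfies the horizontal razor for $\mathcal S$ has $C_{m(e)}\subseteq\mu'([e])$, so $\lambda([e])\subseteq\mu'_{\mathcal Q}([e])$. If $\mu'_{\mathcal Q}$ is decisive, it therefore equals $\lambda$.

If $\mathcal Q$ is binary, the answer true in $w$ alternates with the parity of $m(w)$, so $\mathcal S$ is faithful. A strictly coarser faithful concept would have a degree that includes some $C_j$ and $C_k$, with $j<k$. By lemma 2, that degree meets $C_{j+1}$, and hence meets both answers. Contradiction. So $\mathcal S$ is preferred. ∎

## References

Marco Aiello, Johan van Benthem, and Guram Bezhanishvili. Reasoning about space: The modal way. *Journal of Logic and Computation*, 13(6):889–920, 2003.

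Alexandru Baltag, Nina Gierasimczuk, and Sonja Smets. On the solvability of inductive problems: A study in epistemic topology. In *Proceedings of TARK 2015*, 2016. arXiv:1606.07518.

Fabio Bellissima. Finitely generated free Heyting algebras. *Journal of Symbolic Logic*, 51(1):152–165, 1986.

Guram Bezhanishvili, David Gabelaia, and Joel Lucero-Bryan. Topological completeness of logics above S4. *Journal of Symbolic Logic*, 80(2):520–566, 2015.

Konstantin Genin and Kevin T. Kelly. The topology of statistical verifiability. In *Proceedings of TARK 2017*, 2017. arXiv:1707.09378.

Konstantin Genin and Kevin T. Kelly. Theory choice, theory change, and inductive truth-conduciveness. *Studia Logica*, 107:949–989, 2019.

Witold Hurewicz. Relativ perfekte Teile von Punktmengen und Mengen (A). *Fundamenta Mathematicae*, 12:78–109, 1928.

Kevin T. Kelly. *The Logic of Reliable Inquiry*. Oxford University Press, 1996.

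Kevin T. Kelly, Konstantin Genin, and Hanti Lin. Simplicity, truth, and topology. Manuscript, October 16, 2014.

Kevin T. Kelly, Konstantin Genin, and Hanti Lin. Realism, rhetoric, and reliability. *Synthese*, 193(4):1191–1223, 2016.

J. C. C. McKinsey and Alfred Tarski. The algebra of topology. *Annals of Mathematics*, 45:141–191, 1944.

Iwao Nishimura. On formulas of one variable in intuitionistic propositional calculus. *Journal of Symbolic Logic*, 25(4):327–331, 1960.

Hilary Putnam. Trial and error predicates and the solution to a problem of Mostowski. *Journal of Symbolic Logic*, 30(1):49–57, 1965.

Oliver Schulte. Means-ends epistemology. *British Journal for the Philosophy of Science*, 50(1):1–31, 1999.

Krister Segerberg. *An Essay in Classical Modal Logic*. Uppsala University, 1971.

Lou van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

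Lukas Waas, Jon Woolf, and Shoji Yokura. On stratifications and poset-stratified spaces. arXiv:2407.17690, 2024.

Abraham Wald. *Statistical Decision Functions*. Wiley, 1950.
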